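\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\begin{document}
\title{Top trading cycles with multiple seats:\\ a characterization without efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the top trading cycles mechanism (TTCM) when schools have arbitrary capacities and students may remain unassigned. On the domain of all finite problems, the TTCM is the only mechanism that respects top priorities and is first-choice non-wasteful, upper invariant, and cycle consistent. The student-optimal stable mechanism satisfies the first three axioms. The fourth is a weak form of consistency. No axiom imposes efficiency, immunity to collusion, or resource monotonicity, and none refers to the steps of the algorithm. The axioms are independent, and uniqueness fails if the number of students is bounded by any $N\geq 3$. For a fixed market, we also show that efficiency is redundant in the characterization of Chen, Chen and Hsu, and that collusion by mutual best groups can be replaced by collusion by pairs within such groups.
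\end{abstract}

\section{Introduction}

In a school choice problem, seats are allocated without money on the basis of students' preferences and schools' priorities. \cite{AS2003} propose two mechanisms for it: the student-optimal stable mechanism (SOSM), built on \cite{GS1962}, and the top trading cycles mechanism (TTCM), built on \cite{SS1974}. This paper takes up two questions about the TTCM when a school can have several seats.

The first question is which axioms characterize it. With one seat per school, \cite{AC2010} use efficiency, strategy-proofness and recursive respect of top priorities, and \cite{Morrill2013} gives another characterization based on efficiency. For general capacities we know of three results. \cite{Morrill2015} uses efficiency, strategy-proofness, justness and reducibility. \cite{CCH2021} use MBG-quota-rationality, efficiency and MBG-collusion-proofness, where the mutual best groups (MBGs) are the sets of students removed at the successive steps of the top trading cycles algorithm. Closest to our work, \cite{Dur2012} and \cite{DP2024} use five axioms: efficiency, strategy-proofness, mutual best, weak consistency, and resource monotonicity for top-ranked students.

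Each of these results assumes efficiency, and each adds an axiom to cope with multiple seats. There are reasons to expect this. Remark 2 of \cite{CCH2021} shows that the direct analogue of the one-seat theorem is false. In housing markets, efficiency can be weakened or dropped \citep{Ekici2024,EY2026}, but \cite{Klaus2026} shows that the standard characterizations, including one based on consistency, break down once houses have identical copies.

We show that neither efficiency nor an extra axiom is needed. On the domain of all finite problems, the TTCM is characterized by respect of top priorities, first-choice non-wastefulness, upper invariance and cycle consistency (Theorem~\ref{main}). The first two are weak consequences of stability, and the third is a weak consequence of strategy-proofness. The fourth is the weak consistency of Dur and Paiement, formulated for one cycle at a time and with an unassigned student counted as a cycle. With this formulation, their resource monotonicity axiom can be deleted, and their efficiency axiom can be weakened to non-wastefulness (Corollary~\ref{cor}).

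Compared with \cite{CCH2021}, Theorem~\ref{main} dispenses with efficiency, with collusion, and with all reference to the steps of the algorithm. In exchange it uses consistency, which compares markets of different sizes. We therefore also strengthen their theorem in its own fixed-market setting. Their efficiency axiom is redundant, their fairness axiom can be weakened, and it suffices to rule out collusion by two students (Theorem~\ref{fixed}).

The second question is what separates the TTCM from the SOSM. The SOSM satisfies our first three axioms, so on the domain of all finite problems the answer is cycle consistency alone. This cannot be seen in markets of bounded size: for every bound $N\geq3$ on the number of students, another efficient and strategy-proof mechanism satisfies all four axioms (Proposition~\ref{bounded}).

Adding agents and then removing them by consistency is a standard device \citep{Thomson2011}, and so is changing a student's report to ``favorite first, own school second'' \citep{Ma1994}. The new step is an induction on the number of seats beyond the first at each school. This number does not change when students and one-seat schools are added. We can therefore enlarge a counterexample freely, and we do so until it has to waste a seat.

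Section 2 gives the model, Section 3 defines priority cycles, and Section 4 states the axioms. Section 5 proves the characterizations, and Section 6 concludes.

\section{Preliminaries}
\subsection{Notations}

There are infinitely many potential students and infinitely many potential schools. A \textbf{problem} is a tuple $\epsilon=(I,O,P,\succ,q)$, where $I$ and $O$ are finite sets of students and schools. School $a\in O$ has a finite capacity $q_a\geq1$ and a strict priority order $\succ_a$ over $I$. Student $i$ has a strict preference $P_i$ over $O\cup\{\varnothing\}$, with weak part $R_i$. The null school $\varnothing$ stands for being unassigned. It has unlimited capacity and no priority order.\footnote{This is the usual convention. \cite{CCH2021} give the null school a priority order and treat it as an ordinary school. Theorem~\ref{main} is stated for the usual convention. Theorem~\ref{fixed} and its proof are valid under both.} Let $\mathcal E$ be the set of all problems.

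School $a$ is \textbf{acceptable} to $i$ if $aP_i\varnothing$. We write $P_i:a,b,\varnothing$ when the acceptable schools are $a$ and $b$, in this order. To \textbf{truncate} $P_i$ below an acceptable school $a$ is to move $\varnothing$ up to the position just after $a$. The \textbf{favorite} of $i$ is the first element of $P_i$. Student $i$ \textbf{heads} school $a$ if he is first in $\succ_a$.

A \textbf{matching} is a map $\mu:I\to O\cup\{\varnothing\}$ that assigns at most $q_a$ students to each school $a$. School $a$ is \textbf{full} if it has exactly $q_a$. A \textbf{mechanism} $\varphi$ selects a matching $\varphi(\epsilon)$ for each problem. It is \textbf{Pareto efficient} if no other matching is ever weakly preferred by all students and strictly by one. It is \textbf{non-wasteful} if $aP_i\varphi_i(\epsilon)$ always implies that $a$ is a full school. It is \textbf{strategy-proof} if no student can ever obtain a preferred assignment by changing his report. It satisfies \textbf{mutual best} if a student receives his favorite whenever it is $\varnothing$ or a school that he heads.

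To \textbf{remove} a set of students under a matching is to delete them together with the seats they hold, to delete any school left without seats, and to restrict preferences and priorities to what remains. The result is the \textbf{reduced problem}.

\subsection{The top trading cycles algorithm}

Let every student point to his favorite and every school point to its head. A \textbf{top cycle} is a cycle of these arrows, or a single student who points to $\varnothing$. Its \textbf{length} is its number of students. To \textbf{clear} a top cycle is to assign its students their favorites and remove them.

At each step, the top trading cycles algorithm clears all top cycles of the current problem, and it stops when no student is left. The outcome is $\varphi^T(\epsilon)$. The mechanism $\varphi^T$ is Pareto efficient and strategy-proof \citep{AS2003}. Let $\epsilon_k$ be the problem at the start of step $k$, and let $I_k$ be the set of students removed at that step. The sets $I_1,I_2,\dots$ are the \textbf{mutual best groups} of \cite{CCH2021}.

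\section{Priority cycles}
\subsection{Definition}

Replacing favorites by assignments in the definition of a top cycle gives our key concept.

\begin{Definition}
A \textbf{priority cycle} of a matching $\mu$ at $\epsilon$ is either a single student $i$ with $\mu_i=\varnothing$, or a cyclic sequence of distinct students $(i_1,\dots,i_\ell)$, $\ell\geq1$, in which the school assigned to each student is headed by the next.
\end{Definition}

The students of a priority cycle have shared out seats on which they had the first claim. The definition does not involve preferences.

\begin{Example}
Students $1,2,3$ head the one-seat schools $a,b,c$, respectively. Let $P_1:b,\varnothing$, $P_2:a,\varnothing$ and $P_3:a,c,\varnothing$. The only top cycle is $(1,2)$. The TTCM assigns $b,a,c$ to $1,2,3$, and this matching has two priority cycles, $(1,2)$ and $(3)$.
\end{Example}

\subsection{Clearing cycles one at a time}

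A \textbf{run} of $\epsilon$ is a sequence of cycles, recorded with their assignments, each of which is a top cycle once its predecessors are cleared. A run is \textbf{complete} if it removes every student. The following facts are standard (see, e.g., \citealp{Carroll2014}).

\begin{Lemma}\label{runs}
\begin{enumerate}
\item[(a)] A top cycle of $\epsilon$ remains a top cycle after any run that does not contain it. It can be moved to the front of any run that does.
\item[(b)] All complete runs of $\epsilon$ consist of the same cycles and yield $\varphi^T(\epsilon)$.
\item[(c)] If some students move their assignments under $\varphi^T(\epsilon)$ to the top of their preferences, every complete run remains a complete run.
\end{enumerate}
\end{Lemma}

\begin{proof}
Distinct top cycles share no student and no school. Clearing one therefore leaves the arrows of the other intact, and the two can be cleared in either order. This gives (a). For (b), take two complete runs. By (a), the first cycle of one occurs in the other and can be moved to its front. Now use induction on $|I|$, noting that the algorithm itself gives a complete run. For (c), a run uses a student's arrow only when his own cycle is cleared, and at that moment he points to his assignment.
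\end{proof}

\section{Four axioms}
\subsection{Three axioms shared with the SOSM}

\begin{Definition}
A mechanism $\varphi$ \textbf{respects top priorities} if, for each $\epsilon$ and $i$, we have $\varphi_i(\epsilon)R_i\varnothing$, and $\varphi_i(\epsilon)R_i a$ for every school $a$ that $i$ heads.
\end{Definition}

This is the non-recursive part of the axiom of \cite{AC2010}, together with individual rationality. It is implied by MBG-quota-rationality, which we recall in Section 5.3.

\begin{Definition}
A mechanism $\varphi$ is \textbf{first-choice non-wasteful} if a school is full whenever it is the favorite of a student who is not assigned to it.
\end{Definition}

\begin{Definition}
A mechanism $\varphi$ is \textbf{upper invariant} if the following holds. Whenever $a$ is acceptable at $P_i$, and $P_i'$ coincides with $P_i$ from the top down to and including $a$, student $i$ receives $a$ at $(P_i',P_{-i})$ if and only if he receives $a$ at $P$.
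\end{Definition}

Upper invariance is a deterministic version of an axiom of \cite{MS2021}. It says that whether a student obtains a school does not depend on what he lists after it. Strategy-proofness implies it. Indeed, suppose that $i$ receives $a$ under one of the two reports and $b\neq a$ under the other. If $b$ is ranked above $a$, he gains by moving from the first report to the second. Otherwise he gains by moving from the second to the first.

The SOSM is stable and strategy-proof, so it satisfies all three axioms.

\subsection{A weak consistency axiom}

\begin{Definition}
A mechanism $\varphi$ is \textbf{cycle consistent} if, whenever a priority cycle of $\varphi(\epsilon)$ is removed, $\varphi$ gives every student of the reduced problem the assignment he had at $\epsilon$.
\end{Definition}

The idea of this axiom is due to \cite{Dur2012} and \cite{DP2024}, who call it weak consistency. \cite{Ehlers2014} uses a similar condition in housing markets. Ordinary consistency allows any set of students to be removed, and the TTCM violates it.

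\begin{Proposition}\label{ttc}
The TTCM satisfies the four axioms.
\end{Proposition}

\begin{proof}
A school headed by $i$ points to $i$, and so keeps all its seats, until $i$ leaves. The null school is always available. Hence top priorities are respected. The next two axioms follow from Pareto efficiency and strategy-proofness.

Let $D$ be a priority cycle of $\varphi^T(\epsilon)$, and let its members move their assignments to the top. By Lemma~\ref{runs}(c), the outcome does not change. Now $D$ is a top cycle, and clearing it gives the reduced problem. Cycle consistency follows from Lemma~\ref{runs}(b).
\end{proof}

\section{Characterizations}
\subsection{The main result}

\begin{Theorem}\label{main}
A mechanism $\varphi$ on $\mathcal E$ respects top priorities and is first-choice non-wasteful, upper invariant and cycle consistent if and only if $\varphi=\varphi^T$.
\end{Theorem}

\begin{proof}
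The if part is Proposition~\ref{ttc}. For the only if part, let $\varphi$ satisfy the axioms and suppose that $\varphi\neq\varphi^T$. We reach a contradiction through five lemmas.

Call a problem \textbf{bad} if $\varphi$ and $\varphi^T$ differ at it. The \textbf{excess} of a problem is $\sum_{a\in O}(q_a-1)$. Removing students never raises the excess, and it lowers the excess if it takes a seat from a school with at least two. Let $e$ be the least excess of a bad problem, and let $n$ be the least number of students in a bad problem of excess $e$. Call a problem \textbf{small} if its excess is below $e$, or if its excess is $e$ and it has fewer than $n$ students. No small problem is bad.

Fix a bad problem $\epsilon^0$ with excess $e$ and $n$ students, and a top cycle $C$ of $\epsilon^0$. We will repeatedly use the following consequence of cycle consistency and Lemma~\ref{runs}(b).
\begin{quote}
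($\ast$) If $\varphi$ gives all students of a top cycle their favorites, and clearing that cycle leaves a small problem, then the problem is not bad.
\end{quote}
By ($\ast$), some student of $C$ misses his favorite at $\epsilon^0$. Since $\varphi$ respects top priorities, $C$ has length $\ell\geq2$. Write $C=(i_1,\dots,i_\ell)$, where $i_s$ heads $a_s$ and has favorite $a_{s+1}$, with indices modulo $\ell$. Let $A=\{a_1,\dots,a_\ell\}$.

A \textbf{$C$-problem} is a problem of excess $e$, with any number of students, that contains the students of $C$ and the schools of $A$, in which these schools have their capacities from $\epsilon^0$, and in which each $i_s$ heads $a_s$ and has favorite $a_{s+1}$. The students of $C$ are \textbf{members}, and all others are \textbf{outsiders}. A $C$-problem is a \textbf{failure} if some member misses his favorite under $\varphi$. Every failure is bad.

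Two $C$-problems are \textbf{variants} if they differ only in the members' preferences. The outcome of $\varphi^T$ is the same at all variants, since $C$ can be cleared first. A failure is \textbf{normal} if every member $i_s$ who misses his favorite receives $a_s$.

\begin{Lemma}\label{variants}
Every failure has
\begin{enumerate}
\item[(a)] a variant that is a failure in which some school $a\in A$ is assigned to $q_a$ outsiders;
\item[(b)] a variant that is a normal failure.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) As long as some member $i_s$ misses his favorite and does not report $a_{s+1},\varnothing$, change his report to $a_{s+1},\varnothing$. By upper invariance he still misses his favorite, so the new problem is a failure. No member is changed twice, so the process stops. At that point each member is unassigned or has his favorite, and some $i_s$ is unassigned. His favorite $a_{s+1}$ is full, by first-choice non-wastefulness. No member holds it, because the members' favorites are distinct.

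(b) Repeat the process with the report $a_{s+1},a_s,\varnothing$. When it stops, each $i_s$ who misses his favorite receives $a_s$, since $\varphi$ respects top priorities.
\end{proof}

\begin{Lemma}\label{anchor}
There is a normal failure $\epsilon^1$ with an outsider $g$ such that $\varphi_g(\epsilon^1)\neq\varnothing$ and $\varphi^T_g(\epsilon^1)=\varnothing$. Moreover, some school in $A$ has at least two seats.
\end{Lemma}

\begin{proof}
A bad $C$-problem with $n$ students is a failure, by ($\ast$). In such a problem $\varphi$ leaves no outsider unassigned. Otherwise we could remove that outsider and obtain a small problem in which $C$ is a top cycle. All members would receive their favorites there, and so also in the original problem.

Apply Lemma~\ref{variants}(a) to $\epsilon^0$. In the resulting variant, $\varphi$ assigns some $a\in A$ to $q_a$ outsiders, whereas $\varphi^T$ gives one seat of $a$ to a member. So some outsider $g$ receives $a$ under $\varphi$ and receives $z\neq a$ under $\varphi^T$.

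Suppose that $zP_ga$, and truncate $P_g$ below $z$. Both mechanisms are upper invariant and assign no unacceptable school. So $g$ now receives $\varnothing$ under $\varphi$ and $z$ under $\varphi^T$. This is a bad $C$-problem with $n$ students and an unassigned outsider, which is impossible. Hence $aP_gz$. Truncate $P_g$ below $a$. Now $g$ receives $a$ under $\varphi$ and $\varnothing$ under $\varphi^T$, so the problem is bad and is a failure. Let $\epsilon^1$ be a normal variant of it. Then $\varphi^T_g(\epsilon^1)=\varnothing$, and $\varphi_g(\epsilon^1)\neq\varnothing$ by the first paragraph.

Suppose that all members miss their favorites at $\epsilon^1$. Then each $i_s$ receives $a_s$ and is a priority cycle by himself. Removing the members one by one gives the same small problem as clearing $C$. Hence $\varphi_g(\epsilon^1)=\varphi_g^T(\epsilon^1)$, which is false. So some members receive their favorites and some do not, and there is an $s$ such that $i_{s-1}$ does and $i_s$ does not. Both are assigned $a_s$, so $q_{a_s}\geq2$.
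\end{proof}

From now on the number of students plays no role. Call a member $j=i_s$ a \textbf{stayer} at a $C$-problem $\epsilon$ if $\varphi_j(\epsilon)=a_s$ and $q_{a_s}\geq2$. Let $\epsilon[j]$ be the problem in which $j$ has moved $a_s$ to the top of his preference.

\begin{Lemma}\label{stayer}
\begin{enumerate}
\item[(a)] Every bad $C$-problem is a failure.
\item[(b)] If $j$ is a stayer at $\epsilon$, then $\varphi(\epsilon)=\varphi^T(\epsilon[j])$.
\item[(c)] Every normal failure has a stayer.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) By Lemma~\ref{anchor}, clearing $C$ lowers the excess, so ($\ast$) applies.

(b) Student $j$ is a priority cycle of $\varphi(\epsilon)$ and a top cycle of $\epsilon[j]$. Removing him gives the same problem in both cases, and its excess is below $e$.

(c) If all members miss their favorites, take any $i_s$ with $q_{a_s}\geq2$. Otherwise take an $i_s$ who misses his favorite while $i_{s-1}$ receives his. Both hold $a_s$.
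\end{proof}

Call a failure \textbf{equipped} if it has a one-seat school $d\notin A$ and an outsider $v$ such that $P_v:d,\varnothing$, and $d$ ranks the members first and $v$ immediately after them. In an equipped failure, $\varphi^T$ gives $d$ to $v$: once $C$ is cleared, $v$ and $d$ point to each other.

\begin{Lemma}\label{exists}
There is an equipped failure.
\end{Lemma}

\begin{proof}
Take $\epsilon^1$ and $g$ from Lemma~\ref{anchor}. Let $y=\varphi_g(\epsilon^1)$, and let $j$ be a stayer at $\epsilon^1$. Call the schools of $\epsilon^1$ old. Take a complete run of $\epsilon^1$, and let $\Gamma$ be the part that precedes the departure of $g$. School $y$ is acceptable to $g$, and $g$ leaves unassigned, so $\Gamma$ fills $y$. Since $g$ is present throughout $\Gamma$, each school in a cycle of $\Gamma$ points to a student whom it ranks above $g$.

\medskip\noindent\emph{Step 1: adding a school.} Form $\epsilon^2$ from $\epsilon^1$ by adding a student $m$ and a one-seat school $d$, as follows.
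\begin{itemize}
\item Student $m$ reports $y,d,\varnothing$ and is last at every old school.
\item School $d$ ranks $m$ first, then the members, then $g$, and then the other students.
\item Student $g$ puts $d$ at the top of his preference. All other students of $\epsilon^1$ put $d$ last.
\end{itemize}
This is a $C$-problem. Since $m$ heads $d$, he receives $y$ or $d$.

Suppose that he receives $d$. Then he is a priority cycle, and removing him gives $\epsilon^1$. So at $\epsilon^2$ student $g$ receives $y$ and $j$ is a stayer. By Lemma~\ref{stayer}(b), $\varphi(\epsilon^2)$ is Pareto efficient at $\epsilon^2[j]$. But $m$ and $g$ would both gain by exchanging their seats, a contradiction.

Thus $m$ receives $y$. No student other than $m$ and $g$ finds $d$ acceptable, so $g$ receives $d$ by first-choice non-wastefulness. Now truncate $P_g$ below $d$. Student $g$ keeps $d$, so $m$, who must receive $y$ or $d$, still receives $y$. Next truncate $P_m$ below $y$, and call the result $\epsilon^3$. By upper invariance, $\varphi_m(\epsilon^3)=y$. On the other hand, $\Gamma$ is a run of $\epsilon^3$ that fills $y$ without $m$, so $\varphi^T_m(\epsilon^3)=\varnothing$. Hence $\epsilon^3$ is bad.

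\medskip\noindent\emph{Step 2: removing the head of the new school.} Form $\epsilon^4$ from $\epsilon^3$ by adding a set $L$ of $q_y$ students who report $y,\varnothing$. Place them immediately above $g$ at every old school, and last at $d$. As $g$ heads no school in $A$, this is a $C$-problem.

The sequence $\Gamma$ is a run of $\epsilon^4$, so $\varphi^T$ leaves all of $L$ unassigned. If $\epsilon^4$ were not bad, we could remove the students of $L$ one by one, and the cycle consistency of both mechanisms would give $\varphi(\epsilon^3)=\varphi^T(\epsilon^3)$. So $\epsilon^4$ is bad, and it is a failure by Lemma~\ref{stayer}(a). Let $\epsilon^5$ be a normal variant of it, with stayer $j'$. Then $\varphi(\epsilon^5)=\varphi^T(\epsilon^5[j'])$.

We claim that $m$ is unassigned in this matching. Otherwise he receives $y$. Consider the moment at which his cycle is cleared in a complete run of $\epsilon^5[j']$. School $y$ still has a seat. So no student of $L$ has left unassigned, and at most $q_y-1$ of them have left with $y$. Some student of $L$ is therefore present, and no old school points to $m$ or to $g$.

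It follows that the school preceding $m$ in his cycle is $d$. The student preceding $d$ receives $d$. He is not a member, because in a normal failure all members receive schools in $A$. He must then be $g$, the only outsider who finds $d$ acceptable. But no school can precede $g$, since $d$ points to $m$ and no old school points to $g$. This proves the claim.

Remove $m$ from $\epsilon^5$. By cycle consistency the reduced problem is a failure. It is equipped, with school $d$ and $v=g$.
\end{proof}

\begin{Lemma}\label{none}
There is no equipped failure.
\end{Lemma}

\begin{proof}
Suppose otherwise. Call an outsider a \textbf{rival} if he finds some school in $A$ acceptable. Choose an equipped failure $\epsilon$ with the fewest rivals, and let $d$ and $v$ be as in the definition. Passing to a variant changes neither the rivals nor the properties of $d$ and $v$. So by Lemma~\ref{variants}(a) there is a rival $h$, and by Lemma~\ref{variants}(b) we may take $\epsilon$ to be normal. Note that $h\neq v$. Let $j=i_s$ be a stayer at $\epsilon$.

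Form the $C$-problem $\epsilon'$ by adding a student $u$ and a one-seat school $x$, as follows.
\begin{itemize}
\item Student $u$ reports $d,x,\varnothing$. He heads $x$, comes immediately after $j$ at $a_s$, and is last at every other school. The rest of $\succ_x$ is arbitrary.
\item Student $h$ puts $x$ at the top of his preference. All other students of $\epsilon$ put $x$ last.
\end{itemize}
Student $u$ receives $d$ or $x$. Suppose that he receives $x$. Removing him gives $\epsilon$, so $j$ is a stayer at $\epsilon'$, and $\varphi(\epsilon')=\varphi^T(\epsilon'[j])$. In $\epsilon'[j]$, first clear the cycle consisting of $j$. School $a_s$ has a seat left and now points to $u$. As $\ell\geq2$, school $d$ points to a member $i_r\neq j$. Then
\[
u\to d\to i_r\to a_{r+1}\to\cdots\to i_{s-1}\to a_s\to u
\]
is a top cycle. So $u$ receives $d$, a contradiction.

Thus $u$ receives $d$. Only $u$ and $h$ find $x$ acceptable, so $h$ receives $x$ by first-choice non-wastefulness. Truncate $P_h$ below $x$, and call the result $\epsilon''$. Student $h$ keeps $x$, so $u$ still receives $d$. But $\varphi^T(\epsilon'')$ gives $d$ to $v$, since $v$ and $d$ point to each other once $C$ is cleared.

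Hence $\epsilon''$ is bad, and it is a failure by Lemma~\ref{stayer}(a). It is equipped with $d$ and $v$. Student $h$ is no longer a rival, and $u$ is not one. This contradicts the choice of $\epsilon$.
\end{proof}

Lemmas~\ref{exists} and~\ref{none} contradict each other, so $\varphi=\varphi^T$.
\end{proof}

\begin{Corollary}\label{cor}
The TTCM is the only mechanism on $\mathcal E$ that satisfies mutual best, strategy-proofness, non-wastefulness and cycle consistency.
\end{Corollary}

\begin{proof}
The TTCM has these properties. Conversely, under mutual best a student can secure $\varnothing$, or any school he heads, by ranking it first. Strategy-proofness then gives respect of top priorities. It also gives upper invariance, so Theorem~\ref{main} applies.
\end{proof}

\subsection{Independence of axioms}

The SOSM violates only cycle consistency. A serial dictatorship based on a fixed order of all potential students violates only respect of top priorities. The other two examples need more care, because a change in the TTCM at one problem has to be repeated at every problem that reduces to it.

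Say that $\epsilon$ \textbf{contracts to} $X$ if $X$ is reached from $\epsilon$ by successively removing priority cycles of the TTCM matching. Such a sequence of removals is a run of the problem in which all students have moved their TTCM assignments to the top. By Lemma~\ref{runs}, the complete runs of that problem consist of the same cycles as those of $\epsilon$.

Let $\mathcal X$ be a family of problems with a common student set $K$, in each of which $K$ is a single top cycle. Let $\nu(X)$ be a matching for each $X\in\mathcal X$. A problem contracts to at most one $X\in\mathcal X$, namely the one obtained by removing the students outside $K$. Define $\psi$ as follows. If $\epsilon$ contracts to $X\in\mathcal X$, the students of $K$ are assigned by $\nu(X)$ and the others by $\varphi^T(\epsilon)$. Otherwise $\psi(\epsilon)=\varphi^T(\epsilon)$.

When $\epsilon$ contracts to $X\in\mathcal X$, Lemma~\ref{runs} gives two facts.
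\begin{enumerate}
\item[(F1)] In each complete run of $\epsilon$, the set $K$ is one of the cycles. In every other cycle, each school points to a student whom it ranks above all of $K$. In particular, a school headed by a student of $K$ takes no student outside $K$, and it is a school of $X$.
\item[(F2)] After removing a priority cycle of $\varphi^T(\epsilon)$ that is disjoint from $K$, the problem still contracts to $X$.
\end{enumerate}
By (F1), a priority cycle of $\psi(\epsilon)$ lies inside $K$ or is disjoint from $K$. In the second case, (F2) shows that its removal changes no assignment. If $\epsilon$ contracts to no problem in $\mathcal X$, neither do the problems obtained by removing a priority cycle. So cycle consistency of $\psi$ needs to be checked only for priority cycles inside $K$.

\begin{Example}[Upper invariance]
Let $\mathcal X$ consist of one problem, with $K=\{1,2,3\}$ and one-seat schools $a_1,a_2,a_3$. Student $s$ heads $a_s$ and reports $a_{s+1},a_{s+2},a_s,\varnothing$, with indices modulo $3$. Let $\nu$ give him $a_{s+2}$.

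By (F1), $\psi$ respects top priorities. It fills the same seats as $\varphi^T$, and when $\epsilon$ contracts to $X$ the favorites of the students of $K$ are full. So it is first-choice non-wasteful. A priority cycle inside $K$ must be all of $K$. In that case $K$ is also a priority cycle of $\varphi^T(\epsilon)$, with the same reduced problem, so $\psi$ is cycle consistent. Since $\psi\neq\varphi^T$, it is not upper invariant.
\end{Example}

\begin{Example}[First-choice non-wastefulness]
Let $\mathcal X$ consist of the problems with $K=\{1,2\}$ and two schools $a,b$ with two seats each, where $1$ heads $a$ and has favorite $b$, and $2$ heads $b$ and has favorite $a$. Let $\nu$ give $b$ to student $1$, and the better of $b$ and $\varnothing$ to student $2$. Then $\psi$ is not first-choice non-wasteful. By (F1), it respects top priorities.

Upper invariance needs to be checked only for student $2$, since all others receive their TTCM assignments. A change in $P_2$ below his TTCM assignment affects neither $\varphi^T$ nor whether the problem contracts to a member of $\mathcal X$. If $\psi$ gives him a school, that school is ranked weakly below his TTCM assignment. So he keeps it when he changes what follows it.

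The only possible priority cycle inside $K$ is student $2$ alone. Delete the cycle $K$ from a complete run of $\epsilon$. What is left is a run of the problem obtained by removing student $2$ under $\psi(\epsilon)$. Indeed, the schools' arrows are unaffected by (F1), and the students' arrows are unaffected because $a$ and $b$ never fill. After this run, student $1$ takes $b$. So $\psi$ is cycle consistent.
\end{Example}

\noindent\textbf{Remark 1:} On Ergin-acyclic priority structures the SOSM is efficient and consistent \citep{Ergin2002}, yet it can differ from the TTCM. This is why the analogue of the one-seat theorem fails in Remark 2 of \cite{CCH2021}. Theorem~\ref{main} shows that the SOSM on these structures cannot be extended to all problems without losing one of the four axioms.

\medskip
\noindent\textbf{Remark 2:} The proof of Theorem~\ref{main} enlarges the market, and it removes priority cycles whose students do not receive their favorites. The next result shows that both features are needed. Its construction is modeled on Example 4 of \cite{CCH2021}.

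\begin{Proposition}\label{bounded}
For each $N\geq3$ there is a Pareto efficient and strategy-proof mechanism $\chi$ on $\mathcal E$ that respects top priorities, differs from $\varphi^T$ at a problem with $N$ students, and has the following properties.
\begin{enumerate}
\item[(a)] It is cycle consistent on the problems with at most $N$ students.
\item[(b)] At every problem, it is consistent with respect to the removal of a priority cycle whose students all receive their favorites.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\mathcal Y$ consist of the following problems with students $1,\dots,N$. School $a$ has $N-2$ seats and priority order $1,2,\dots,N$. School $b$ has $N$ seats and is headed by $N$. Student $1$ has favorite $b$, and all others have favorite $a$.

If a run leads from $\epsilon$ to a problem in $\mathcal Y$, let $\chi$ follow that run, give students $1,\dots,N-1$ their favorites in that problem, and give $N$ the better of $b$ and $\varnothing$. Otherwise let $\chi(\epsilon)=\varphi^T(\epsilon)$. On $\mathcal Y$ the TTCM gives $a$ to $N$, so $\chi\neq\varphi^T$.

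When such a run exists, every student except $N$ receives his favorite among the remaining options, and $N$ could gain only by displacing a student from $a$. So $\chi$ is Pareto efficient. A school headed by one of $1,\dots,N$ survives the run, so top priorities are respected.

For strategy-proofness, a student outside $\{1,\dots,N\}$ faces the TTCM. So does a student $i\leq N$, unless some report of his makes a run lead to $\mathcal Y$. In that case the run does not depend on his report, and he can receive only $a$, $b$ or $\varnothing$. Truthful reporting gives him the best of these three, except when $i=N$ and the best is $a$. In that case no report gives him $a$, and truthful reporting gives him the better of the other two.

For (a), note that on problems with at most $N$ students, $\chi$ differs from $\varphi^T$ only on $\mathcal Y$, and no problem in $\mathcal Y$ arises as a reduced problem. At a problem in $\mathcal Y$ the only priority cycle is student $N$ alone. After his removal, the TTCM gives all students their favorites, as required.

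For (b), the cycle removed is a top cycle. If no run leads from $\epsilon$ to $\mathcal Y$, none does from the reduced problem. If some run does, then by Lemma~\ref{runs}(a) the cycle either belongs to that run and can be moved to its front, or is the top cycle $(1,N)$ of the final problem. The latter is impossible, since $\chi$ does not give $a$ to $N$.
\end{proof}

\subsection{A fixed market}

We now fix $(I,O,\succ,q)$ and let only preferences vary. A set of students can \textbf{collude} at $P$ if, by changing their reports and then redistributing their assignments among themselves, they can all become weakly better off than at $\varphi(P)$, and one of them strictly. A mechanism is \textbf{MBG-collusion-proof} if no mutual best group can ever collude. It is \textbf{MBG-quota-rational} if, after any collection of mutual best groups is removed, each student with one of the $q_a$ highest priorities at an option $a$ of the reduced problem weakly prefers his assignment to $a$. Here $q_a$ is the reduced capacity, with $q_\varnothing=\infty$. \cite{CCH2021} characterize the TTCM by these two axioms and Pareto efficiency.

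\begin{Definition}
A mechanism $\varphi$ is \textbf{MBG-top-rational} if the following holds for each profile and each $k$. If $\varphi$ agrees with $\varphi^T$ on $I_1\cup\dots\cup I_{k-1}$, then each student who forms a top cycle of length one in $\epsilon_k$ receives his favorite in $\epsilon_k$.
\end{Definition}

MBG-quota-rationality implies this axiom, as one sees by removing $I_1,\dots,I_{k-1}$. The next theorem therefore contains the uniqueness result of \cite{CCH2021}. Its pairwise condition is in the spirit of the two-agent exchanges studied by \cite{FW2018}.

\begin{Theorem}\label{fixed}
Fix a market, and let $\varphi$ be MBG-top-rational. The following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi=\varphi^T$;
\item[(ii)] $\varphi$ is MBG-collusion-proof;
\item[(iii)] no two students in the same mutual best group can ever collude.
\end{enumerate}
\end{Theorem}

\begin{proof}
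Suppose that some students of $I_k$ change their reports. The cycles of the first $k-1$ steps still form a run, which leads to $\epsilon_k$ with the new reports. So under $\varphi^T$ these students can obtain only options of $\epsilon_k$, and truthful reporting already gives them their favorites there. Thus (i) implies (ii) and (iii).

We also need the following fact about the changed profile.
\begin{quote}
($\ast\ast$) Every top cycle of $\epsilon_k$ with the new reports is cleared by step $k$ of the algorithm.
\end{quote}
To see this, suppose that the cycles originally cleared before step $r<k$ are again cleared before step $r$, possibly along with others. By Lemma~\ref{runs}(a) they can be moved to the front. Hence each cycle originally cleared at step $r$ has already been cleared, or is a top cycle at step $r$. Induction on $r$, and the same argument at step $k$, give ($\ast\ast$).

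Assume (ii) or (iii). We show by induction on $k$ that, at every profile, $\varphi$ agrees with $\varphi^T$ on the first $k$ mutual best groups. By the induction hypothesis, $\varphi$ gives the students of $I_k$ options of $\epsilon_k$, so none of them is better off than under $\varphi^T$. By MBG-top-rationality, at every profile $\varphi$ agrees with $\varphi^T$ on the cycles of length one cleared at step $k$.

Under (ii), let each student of $I_k$ rank first the school that points to him in his cycle, or $\varnothing$ if that is where he points. Each of them now forms a top cycle of length one in $\epsilon_k$. By ($\ast\ast$) and the preceding paragraph, $\varphi$ gives him the option he ranks first. The group can then redistribute these seats as $\varphi^T$ does at the true profile. Since it cannot collude, $\varphi$ already agrees with $\varphi^T$ on $I_k$.

Under (iii), use a second induction, over all profiles, on the length $\ell$ of a cycle cleared at step $k$. Let $\ell\geq2$, let $i$ be a student of the cycle, and let $i\to a\to j\to b$ be consecutive arrows. Let $j$ rank $a$ first and $i$ rank $b$ first. In $\epsilon_k$, student $j$ now forms a top cycle of length one, and $i$ belongs to a top cycle of length $\ell-1$. By ($\ast\ast$) and the two induction hypotheses, $\varphi$ gives $a$ to $j$ and $b$ to $i$. By exchanging seats, both obtain their TTCM assignments at the true profile. Since they cannot collude, $\varphi$ already gives $a$ to $i$.
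\end{proof}

\section{Concluding remarks}

On the domain of all finite problems, three properties of the SOSM together with cycle consistency determine the TTCM. Pareto efficiency and strategy-proofness then follow, although neither is assumed. With a bounded number of students, the same axioms leave room for other mechanisms.

One question remains open. The mechanism showing that upper invariance cannot be dropped is inefficient. We do not know whether Pareto efficiency, respect of top priorities and cycle consistency characterize the TTCM without any incentive axiom.

\end{document}
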